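# Multiplayer Homicidal Chauffeur Reach-Avoid Games with a Speed Range: What a Team Gains by Slowing Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Homicidal Chauffeur reach-avoid games in which $N$ identical cars with minimum turning radius $\kappa$ face one unit-speed evader. Each car may switch instantly between forward speeds in $[\beta,\alpha]$. We ask for the critical capture radius above which the cars can confine the evader from every initial state, and hence defend every sufficiently distant goal. A single car with $\beta>0$ gains nothing from the speed range. At fixed speed, $N$ cars improve on the classical scale $\kappa/\alpha^2$ by at most a polynomial in $N$. A team with a speed range does much better. Suppose that $m=\alpha/(1+\beta)\ge20$. If $\beta\ge1$ and $N\le\log_2m$, the critical radius is $2^{-N}\kappa/\alpha^2$, up to a factor polynomial in $N$. A team of $m^{o(1)}$ cars attains the scale $\kappa(1+\beta)^2/\alpha^4$, and $N$ cars cannot beat this scale by more than a polynomial in $N$. If the cars can stop, two still need a radius of order $\kappa/\alpha^2$, whereas three need only $O(\kappa/\alpha^3)$. The constants are explicit but large.

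## 1 Introduction

*Problem motivation and description:* In the multiplayer Homicidal Chauffeur reach-avoid game of Yan, Duan, Zou, He, Shi and Bullo [1], Dubins cars cooperate to keep simple-motion evaders out of a goal region. The speed parameter of a car is called its maximum speed there, but the dynamics hold the car at that speed. We ask what changes if it really is only a maximum.

Slowing down does not tighten the turning circle, so it gives a car no new paths. It only lets the cars of a team change their timing relative to one another. We show that this can turn the speed advantage $\alpha^2$ in the classical capture condition into $\alpha^4$.

*Literature review:* Isaacs [2] and Merz [3] showed that one fixed-speed car captures in bounded time from any given initial state if its capture radius $r$ satisfies

$$r/\kappa>\sqrt{1-\alpha^{-2}}+\alpha^{-1}\arcsin(\alpha^{-1})-1. \tag{1}$$

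The right side is asymptotic to $1/(2\alpha^2)$. Bopardikar, Bullo and Hespanha [4] confine an evader with a chain of cars when one car is not enough. Sufficient conditions for guarding a half-plane and a convex region are given in [5] and [1], respectively, and a continuous capture law for one fixed-speed car is given in [6].

The task allocation in [1] uses coalitions of at most two cars. Zhao and Ji [7] prove that two pursuers always suffice for a planar convex goal when the pursuers have simple motion and are no slower than the evader. A single car with variable speed appears in work surveyed by Patsko and Turova [8]. There the bound on the turn rate does not depend on the speed, so slowing down tightens the turn. Our model excludes that effect.

Two ideas below come from other games. Splitting the evader's territory with guarded lines goes back to cops and robbers [9]. Dodging successive pursuers at decreasing distances is due to Chernous'ko [10].

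*Contributions:* Let $\rho_N$ be the critical capture radius for $N$ identical pursuers against one evader (Definition 1). Put $\ell=\kappa/\alpha^2$ and $m=\alpha/(1+\beta)$.

1. If $m\ge20$, $\beta\ge1$ and $N\le\log_2m$, then $\rho_N=2^{-N+O(\log 2N)}\ell$. To leading exponential order, each additional car halves the capture radius. At fixed speed, the gain from $N$ cars is at most polynomial.
2. If $m\ge20$, then $\exp(O((\log\log m)^2))$ cars capture with radius $1250\,\ell/m^2$. For every speed range and every $N$, we have $\rho_N\ge\ell/(2(20N)^{14}m^2)$.
3. If $\beta>0$, the speed range does not change $\rho_1$. For every $\beta$, we have $\rho_2\ge40^{-16}\ell$. If $\beta=0$ and $\alpha\ge20$, then $\rho_3\le700\,\ell/\alpha$.

These are scaling laws. The constants are not optimized, and the pursuit conditions improve on (1) only at large speed ratios.

*Paper organization:* Section 2 defines the game and treats one pursuer. Sections 3 and 4 construct pursuit and evasion strategies. Section 5 combines the bounds, and Section 6 concludes.

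*Notation:* Players are identified with their positions, $|\cdot|$ is the Euclidean norm, and $d(\cdot,\cdot)$ is distance. The *axis* of a pursuer is the oriented line through it along its heading. Constants in $O(\cdot)$ are absolute.

## 2 Problem Statement

### 2.1 Reach-avoid games with a speed range

Let $\alpha>1$ and $0\le\beta\le\alpha$, so that $m>1/2$. The pursuers $P_1,\dots,P_N$ and the evader $E=(x_E,y_E)$ move in the plane, with measurable controls, according to

$$\dot P_i=s_i(\cos\theta_i,\sin\theta_i),\qquad |\dot\theta_i|\le s_i/\kappa,\qquad s_i\in[\beta,\alpha],\qquad |\dot E|\le1. \tag{2}$$

Capture occurs when $|P_i-E|\le r$ for some $i$. The evader wins if it reaches the goal region $\Omega_{\rm goal}$ before capture. Collisions between pursuers are not modelled. The dynamics of [1] are the case $\beta=\alpha$.

After travelling a length $L$, a pursuer has turned by at most $L/\kappa$ and lies within $L^2/(2\kappa)$ of its old axis. Hence, if its new position is $P$, every point $z$ satisfies

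$$d(z,\text{new axis})\ge d(z,\text{old axis})-\frac{L^2}{2\kappa}-\frac{L}{\kappa}|z-P|. \tag{3}$$

### 2.2 Information structure

The pursuers use nonanticipative strategies and, as in [1], may use the evader's current control. Our evasion strategies use only observed positions and headings. They are piecewise constant, with finitely many switches, so they determine a play against every pursuit strategy.

### 2.3 Critical capture radius

**Definition 1 (Critical capture radius).** The team *confines* the evader if, for every initial state, it has a strategy that keeps the evader in some fixed bounded set for as long as it is uncaptured. The infimum of the radii $r$ for which this holds is $\rho_N=\rho_N(\alpha,\beta)$.

A confining team defends every sufficiently distant goal. Our lower bounds establish a strong failure of confinement.

**Definition 2 (Breakthrough).** The evader *breaks through* if it wins whenever all pursuers start farther than $\kappa/\alpha$ from it and $\Omega_{\rm goal}$ contains a disk of radius $\kappa/\alpha$.

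Breakthrough at radius $r$ implies $\rho_N\ge r$.

**Lemma 1 (One pursuer).** *If $\beta>0$, then $\rho_1(\alpha,\beta)=\rho_1(\alpha,\alpha)$.*

*Proof.* The inequality $\le$ is immediate. For the converse, a fixed-speed pursuer simulates a confining variable-speed strategy in a virtual game, divided into steps of duration $\varepsilon$.

The virtual evader rests in step $0$ and has constant velocity in each step. Given this velocity, the virtual pursuer's path in step $k$ is known and has length $L_k\in[\beta\varepsilon,\alpha\varepsilon]$. The real pursuer drives this path in time $L_k/\alpha\le\varepsilon$. The real evader's displacement during that time becomes the virtual evader's displacement in step $k+1$.

Any real and virtual evader positions in the same step are within $2\varepsilon$ of each other. The real steps cover all time because $\beta>0$. So the real pursuer confines with radius $r+2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

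## 3 Pursuit Strategies based on Nets

Throughout this section $m\ge20$, so $\alpha\ge20$ and $\beta\le\alpha/20$. Let $D=\max_i|P_i(0)-E(0)|$.

### 3.1 Formation delivery

A *lane change* by $\Delta$ over a longitudinal distance $L$ follows a graph that starts with zero slope. Its second derivative is $4\Delta/L^2$ on the first half and $-4\Delta/L^2$ on the second. It shifts the axis by $\Delta$ and restores the heading. If

$$L\ge\max\{2\sqrt{\kappa|\Delta|},\,2|\Delta|\}, \tag{4}$$

its curvature is at most $1/\kappa$ and its slope is at most $1$. It can then be driven at any longitudinal speed in $[0.4\alpha,0.6\alpha]$.

**Lemma 2 (Delivery).** *Let $|a_i|\le A$, and let $p_i$ be unit vectors. The team can ensure that at time $8(D+A+15\kappa)/\alpha$, each $P_i$ is at $z+a_i$ with heading $p_i$, for a common point $z$ with $|E-z|<200\ell$.*

*Proof.* The team corrects its aim each time the remaining time halves. Say that it is at *stage $\tau$ with centre $z$* if $|E-z|\le\tau$ and each $P_i$ is at $z+a_i-(\alpha\tau/2)p_i$ with heading $p_i$.

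Let $\tau_0=4(D+A+15\kappa)/\alpha$ and $z=E(0)$. Any two configurations are joined by a left–straight–left path whose length exceeds their distance by at most $(2+4\pi)\kappa<15\kappa$. Each pursuer therefore has a path to its place in stage $\tau_0$ with length in $[\alpha\tau_0/4,3\alpha\tau_0/4]$. All pursuers drive these paths in time exactly $\tau_0$, which establishes stage $\tau_0$.

At a stage $\tau\ge100\ell$, take the evader's present position as the new centre. To reach stage $\tau/2$, each pursuer must advance by some $L\in[0.2\alpha\tau,0.3\alpha\tau]$ and shift sideways by at most $\tau$. Condition (4) holds, so this can be done in time $\tau/2$.

At the first stage with $\tau<100\ell$, all pursuers drive straight at speed $\alpha/2$ for time $\tau$. Then $|E-z|\le2\tau$, and the total time is $2\tau_0$. ∎

### 3.2 Nets and their amplification

A *formation* $F$ is a finite list of pairs $(d_i,\eta_i)$. Pursuers are in formation $F$ *on lane $c$ with slack $\sigma$* if they head in the positive $x$-direction and

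$$P_i=(x_E-d_i-\sigma,\;c+\eta_i).$$

They *creep* by driving straight at speed $\dot x_E+1+\beta\in[\beta,\beta+2]$. This uses up slack at rate $1+\beta$.

They *rush* by driving at longitudinal speed $\dot x_E+\alpha/2$. This uses up slack at rate $\alpha/2$. By (4), a rushing formation can change lane by any $|\Delta|\le\kappa$ within time $5\sqrt{\ell|\Delta|}$.

**Definition 3 (Net).** A formation is a *$w$-net* if its pursuers can force capture whenever they are on a lane $c$ with zero slack and $|y_E-c|\le w$. It has *size at most $A$* if all $|(d_i,\eta_i)|\le A$ and capture takes time at most $2A/\alpha$.

A single pursuer with $(d_1,\eta_1)=(0,0)$ is a $w$-net for every $w\le r$. Put

$$r_0=625\,\ell/m^2 .$$

**Lemma 3 (Amplification).** *Let $F$ be a $w$-net with $n$ pursuers and size at most $A$. Let $q\ge1$ be an integer such that*

$$W:=2^qw\le\min\{w^2/r_0,\;800\ell\}. \tag{5}$$

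*Then there is a $W$-net with $(q+3)n$ pursuers and size at most $A+O(\sqrt{\kappa W})$.*

*Proof.* We first show that a creeping copy of $F$ guards its entire lane, and then bisect the evader's strip with such copies.

Call a copy of $F$ a *wall* if it is creeping with slack in $[0,\alpha w/2]$. If $y_E$ ever equals the lane of a wall, that copy rushes. Its slack vanishes within time $w$, when the evader is still within $w$ of the lane, and capture follows. We may therefore assume that the evader never touches the lane of a wall. A wall that starts with slack $\alpha w/2$ lasts for time $mw/2$.

Let $T_k=\sum_{j=1}^k5\sqrt{2^{-j}\ell W}$, with $T_0=0$. By (5),

$$T_q\le12.5\sqrt{\ell W}\le mw/2. \tag{6}$$

The new formation, on lane $c$, consists of the following copies of $F$:

- $F^+$ and $F^-$, on lanes $c\pm W$, with slack $\alpha w/2$;
- $F^k$ for $0\le k<q$, on lane $c$, with slack $\alpha(w+T_k)/2$;
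- $F^q$, on lane $c$, with slack $\alpha T_q/2$.

The copies $F^\pm$ are walls from time $0$. Each $F^k$ rushes until time $T_k$ and, if $k<q$, then becomes a wall. By (6), every wall lasts until time $T_q$.

We claim that at time $T_k$ the ordinate $y_E$ lies in an interval $I_k$ of half-length $2^{-k}W$, bounded by lanes of walls, and that $F^k,\dots,F^q$ are on its middle lane. This holds for $k=0$. Suppose it holds for some $k<q$. The new wall $F^k$ keeps the evader in one half $I_{k+1}$ of $I_k$. The copies $F^{k+1},\dots,F^q$ shift to the middle of that half. The shift is $2^{-k-1}W\le400\ell\le\kappa$, so it is complete by time $T_{k+1}$. This proves the claim.

At time $T_q$, the copy $F^q$ has zero slack and the evader is within $2^{-q}W=w$ of its lane. Capture follows. The size has increased by at most $\alpha(w+T_q)/2+W$, which is $O(\sqrt{\kappa W})$ because $W\le800\ell$. ∎

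**Remark 1.** A wall built from a $w$-net holds for a time of order $mw$. In that time, other cars can move sideways by a distance of order $(mw)^2/\ell$. This exceeds $w$ once $w$ is large compared with $\ell/m^2$, which explains the fourth power of $\alpha$.

### 3.3 Winning conditions for a team

Define

$$J=\lceil\log_2\log_2(m^2)\rceil,\qquad G(m)=2^{J(J+3)/2}=\exp\big(O((\log\log m)^2)\big).$$

**Theorem 1 (Capture with a speed range).** *Let $m\ge20$, and suppose that one of the following holds:*

1. *$N\le\log_2m$ and $r\ge3200\cdot2^{-N}\ell$;*
2. *$N\ge\lceil1250\,\ell/(m^2r)\rceil\,G(m)$.*

*Then, from every initial state, the team can capture within time $C(D+\kappa)/\alpha$, where $C$ is an absolute constant.*

*Proof.* We build a $400\ell$-net of size $O(\kappa)$ and then deliver it.

In case 1 with $N\le3$, one pursuer is already a $400\ell$-net. For $N\ge4$, apply Lemma 3 to one pursuer, with $w=3200\cdot2^{-N}\ell$ and $q=N-3$. Then $W=400\ell$ and $w^2/r_0=16384\,\ell m^2/4^N\ge W$. The resulting net has $N$ pursuers.

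In case 2, place $\lceil2r_0/r\rceil$ pursuers abreast, with $d_i=0$, at the midpoints of equal subintervals of $[-2r_0,2r_0]$. They form a $w_0$-net with $w_0=2r_0<400\ell$. Put $w_j=2^{2^j}r_0$, so that $w_{j+1}=w_j^2/r_0$ and $w_J\ge m^2r_0>400\ell$.

Apply Lemma 3 with $q=2^j$ to pass from $w_j$ to $w_{j+1}$. In the first step that would reach $400\ell$, use instead the least $q$ that does so, which gives $400\ell\le W<800\ell$. The number of pursuers is multiplied by at most

$$\prod_{j=0}^{J-1}(2^j+3)\le\prod_{j=0}^{J-1}2^{j+2}=G(m).$$

The widths at least double in each step, so the size increments sum to $O(\sqrt{\kappa\ell})=O(\kappa)$.

Finally, apply Lemma 2 with $a_i=(-d_i-200\ell,\eta_i)$ and $p_i=(1,0)$. The net arrives with slack in $(0,400\ell)$, on a lane within $200\ell$ of the evader. Rushing removes the slack within time $40\ell$. The evader is then within $240\ell$ of the lane, and capture follows. The total time is $O((D+\kappa)/\alpha)$. ∎

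In particular, the team wins whenever $d(E(0),\Omega_{\rm goal})>C(D+\kappa)/\alpha$. This holds if the safe distance of [1] exceeds the same bound, since every enclosure region contains the evader.

### 3.4 Winning conditions for pursuers that can stop

**Theorem 2 (Three and four pursuers).** *Let $\beta=0$, $\alpha\ge20$ and $r\ge700\,\ell/\alpha$. Then three pursuers confine the evader, and four can capture it from every initial state.*

*Proof.* We enclose the evader with parked cars and then shrink the enclosure.

Call the segment of length $\alpha r$ ahead of a parked pursuer its *fence*. If the evader touches a fence, that pursuer drives to the point of contact within time $r$ and captures it.

An equilateral triangle of side $700\ell\le\alpha r$ has inradius greater than $200\ell$. By Lemma 2, three pursuers can reach the vertices of such a triangle, each heading towards the next vertex, with the evader inside. They park there. Their fences cover the boundary, which proves confinement.

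A fourth pursuer now parks so that its fence covers a median. The evader lies in one of the two halves. That half is bounded by the new fence and two old ones, so one pursuer is released. Repeating this halves the area each time.

Once the area is at most $r^2/2$, the altitude onto the longest side is at most $r$. The free pursuer drives along that side, past the whole triangle. Capture has occurred by the time its longitudinal coordinate equals the evader's. ∎

## 4 Evasion Strategies

In this section $m$ is unrestricted, $K=20N$, and $g$ is the centre of a disk of radius $\kappa/\alpha$ in $\Omega_{\rm goal}$.

The evader plays in *epochs*. A direction is *forward* if it is within $1/2$ radian of the direction to $g$ at the start of the epoch. Forward directions form an arc of length $1$. Among them, those whose angle with a given line has sine less than $\varepsilon$ have measure at most $\pi\varepsilon$. A forward step from $E$ to $E'$ of length $\lambda\le|E-g|$ satisfies

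$$|E'-g|^2\le|E-g|^2-\tfrac34\lambda^2, \tag{7}$$

because $2\cos(1/2)>7/4$.

### 4.1 Evasion from pursuers that cannot stop

**Theorem 3 (Exponential lower bound).** *If $\beta\ge1$ and $r\le2^{-N}K^{-7}\ell$, the evader breaks through.*

*Proof.* In each epoch the evader stays on a line that every pursuer crosses at most once. It keeps a safe interval on that line and gives up about half of it for each approaching pursuer. Put

$$T=\frac{\kappa}{K\alpha},\qquad\delta_0=\frac{\ell}{K^5},\qquad\delta_{k+1}=\Big(1-\frac1{2N}\Big)\frac{\delta_k}2 .$$

Bernoulli's inequality gives $\delta_N\ge2^{-N-1}\delta_0$, so $r\le2\delta_N/K^2$.

Each epoch lasts at most $T$ and starts with all pursuers at distance at least $4\alpha\delta_0$. This holds initially. Choose a forward direction whose angle with every axis has sine at least $2/K$. Such a direction exists because $2\pi N/K<1$. Use orthonormal coordinates $(u,v)$ centred at the evader, with $u$ along this direction.

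Headings change by at most $1/K$ during the epoch. So each pursuer's $v$-coordinate is monotone and changes at a rate of at least $1/K$, both per unit length and per unit time. The band $|v|<4\alpha\delta_0$ is therefore occupied during at most $N$ intervals, of total duration at most $8NK\alpha\delta_0\le T/1000$.

While the band is empty, the evader advances along $v=0$ at unit speed. During each occupied period, it maintains the following situation, starting from $k=0$:

> The evader stands in an interval $I_k$ of length $\delta_k$ on the line $v=0$. There are $k$ marked pursuers, none of which can come within $r$ of $I_k$ during the rest of the epoch. All other pursuers are at distance at least $4\alpha\delta_k$ from the evader.

When an unmarked pursuer is at distance exactly $4\alpha\delta_k$, mark it. After it travels a further length $8K\alpha\delta_k$, it has $|v|>r$ for the rest of the epoch. Until then it stays within $32K^2\delta_k^2/\ell\le32\delta_k/K^3$ of its present axis. The points of $v=0$ at which it can capture thus lie in an interval of length at most

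$$2Kr+64\delta_k/K^2<10\delta_k/K=\delta_k/(2N).$$

Hence $I_k$ contains a closed interval $I_{k+1}$ of length $\delta_{k+1}$ that avoids these points. The evader walks to it inside $I_k$, in time at most $\delta_k$. Meanwhile, the newly marked pursuer and all unmarked ones stay at distance at least

$$4\alpha\delta_k-(\alpha+1)\delta_k\ge4\alpha\delta_{k+1}>r.$$

This restores the situation with $k+1$ marked pursuers. The procedure stops as soon as the band is empty.

The epoch ends at the first time $t\ge T/2$ at which the band is empty. The starting condition then holds again, and the evader has made a forward step of length between $T/3$ and $T$. By (7), it comes within $T<\kappa/\alpha$ of $g$ after finitely many epochs. ∎

### 4.2 Evasion for an arbitrary speed range

A pursuer that can stop cannot be waited out, so the evader must also be able to go around it. Put

$$B=K^3mr,\qquad h=K^5mr,\qquad\Lambda=K^7mr,\qquad R=3\alpha K^2r.$$

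A *dash* is a straight run of duration at most $K^2r$, begun when no pursuer is at distance less than $R$. No capture occurs during a dash, since $R-(\alpha+1)K^2r>r$.

**Lemma 4 (Crossing pursuers on lines).** *Let the evader start at $o$. Let at most $N$ oriented lines be given, some of which are active and assigned to distinct pursuers. Assume that:*

- *(a) $o$ is at distance at least $7Kr$ from every active line, and at least $h$ from every crossing point of two nonparallel active lines;*
- *(b) throughout the manoeuvre, each assigned pursuer advances along its line at a rate of at least $s_i/2$, and every pursuer within $2\Lambda+R$ of $o$ is assigned and lies within $r$ of its line.*

*Then, within time $1.001\Lambda$, the evader can safely reach a point $z=o+\lambda e$ at distance at least $2h$ from all the given lines, where $e$ is forward and $\lambda\in[\Lambda/2,\Lambda]$. It stays within $\Lambda/1000$ of the segment $[o,z]$. Except during dashes, it stays at least $3r$ from every active line.*

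*Proof.* We choose a corridor in which the active lines do not cross, group them into thin bundles, and cross each bundle with one dash.

*The corridor.* Choose a forward direction $e$ whose angle with each line has sine at least $1/K$, and such that the line $o+\mathbb Re$ stays at least $2B$ from each crossing point in (a). The excluded directions have measure at most $\pi N/K+\pi N^2/K^2<1$.

Each given line is within $2h$ of $o+\lambda e$ only for $\lambda$ in an interval of length at most $4Kh$. Since $4NKh=\Lambda/5$, a suitable $\lambda\in[\Lambda/2,\Lambda]$ exists.

*The bundles.* Use orthonormal coordinates $(u,v)$ centred at $o$, with $u$ along $e$. Write the active lines as $u=\varphi_i(v)$. The distance from $(u,v)$ to line $i$ is at least $|u-\varphi_i(v)|/K$. No crossing point has $|v|<2B$. Hence, for $0\le v\le B$, each difference $\varphi_i(v)-\varphi_j(v)$ equals its value at $v=0$ times a factor in $[1/2,3/2]$.

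Order the active lines that meet $[o,z]$ by $\varphi_i(0)$. Split them into bundles wherever a gap exceeds $12Kr$. The other active lines are separated from these by gaps of at least $14Kr$, because both $o$ and $z$ have clearance at least $7Kr$. For each bundle, define an entrance edge and an exit edge by

$$u=\varphi_{\rm first}(v)-3Kr,\qquad u=\varphi_{\rm last}(v)+3Kr,\qquad0\le v\le B.$$

Each edge has length at most $KB$. The edges, and the parts of $[o,z]$ outside the bundles' pairs of edges, are at distance at least $3r$ from all active lines. They are safe by (b). At any fixed $v$, the two edges of a bundle are at most $18(N-1)Kr+6Kr\le K^2r$ apart.

The evader follows $[o,z]$. At each bundle it finds a point of the entrance edge with no pursuer at distance less than $R$. It then dashes across and returns to $v=0$ along the exit edge. It remains to find that point.

*Case $\beta\ge1$.* The evader waits at $v=0$. By (b), each pursuer spends at most $4R/\beta\le24mK^2r$ time within $R$ of it. The total wait is less than $2B$.

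*Case $\beta<1$.* Here $\alpha<2m$, so $3NR\le B$. The evader inspects, in repeated rounds, the $N+1$ *gates* on the entrance edge at $v=0,3R,\dots,3NR$. A pursuer *blocks* a gate if it is at distance less than $R$ when that gate is inspected.

A pursuer cannot block a gate $Q$, then a different gate $Q'$, and then $Q$ again. Indeed, by (b), its middle position is within $2r$ of the segment joining the other two. That position is therefore within $R+2r<2R$ of $Q$, whereas $|Q-Q'|\ge3R$.

In an unsuccessful round, some pursuer blocks two gates, and it can never block the first of them again. There are only $N(N+1)$ pairs of a pursuer and a gate. So the evader succeeds within $N(N+1)+1\le3N^2$ rounds, each of duration at most $2KB$.

In either case a bundle costs at most $8N^2KB$ time, including the dash and the return. All bundles together cost at most $8N^3KB=\Lambda/1000$. This proves the bounds on time and on deviation from $[o,z]$. ∎

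**Theorem 4 (Lower bound for every speed range).** *If $r\le\ell/(2K^{14}m^2)$, the evader breaks through.*

*Proof.* We show that the pursuers cannot leave their axes by more than $r$ during one application of Lemma 4.

The assumption gives $2\Lambda^2\le\ell r$ and $\Lambda\le\ell/K^7$. In time $2\Lambda$, a pursuer therefore leaves its axis by at most $2\Lambda^2/\ell\le r$ and turns by at most $r/(\alpha\Lambda)\le1$.

Each epoch starts with the following invariant: the axis of every pursuer within $5\alpha\Lambda$ of the evader is at distance at least $h$ from the evader. Initially no pursuer is that close.

Apply Lemma 4 to all $N$ axes, with those of the pursuers within $5\alpha\Lambda$ active. The invariant gives (a). The other pursuers remain farther than $3\alpha\Lambda\ge2\Lambda+R$ from $o$. Together with the preceding estimates and $\cos1>1/2$, this gives (b).

At the end of the epoch, (3) shows that the axis of any pursuer within $5\alpha\Lambda$ is at distance at least $2h-r-5r\ge h$. So the invariant is restored. By (7), the evader comes within $\Lambda<\kappa/\alpha$ of $g$ after finitely many epochs. ∎

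### 4.3 Evasion from two pursuers

**Theorem 5 (Two pursuers).** *If $N=2$ and $r\le40^{-16}\ell$, the evader breaks through for every $\beta$.*

*Proof.* Two lines enclose no bounded region, so the evader can restart Lemma 4 whenever a new pursuer arrives. It suffices to treat $\beta=0$. Then $K=40$, $m=\alpha$, $h=\Lambda/1600$ and $R\le\Lambda$. Moreover,

$$(40\Lambda)^2/(2\kappa)\le r,\qquad6\alpha\Lambda/\kappa\le1,\qquad40\Lambda\le\kappa/\alpha. \tag{8}$$

Each epoch lasts at most $6\Lambda$. At its start, the axis of every pursuer within $\Lambda$ of the evader is at distance at least $h$ from the evader. Initially no pursuer is that close.

Let $U$ be the closed disk of radius $10\Lambda$ about the evader's position at the start of the epoch. Mark a pursuer when it first lies in $U$, and assign to it its axis at that moment. By (8), it then advances along this line by at least half the length it travels. It can therefore lie in $U$ only during its next $40\Lambda$ of travel, when it is within $r$ of the line.

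At the start of the epoch, and after each later marking, the evader finishes any dash in progress and restarts the following routine.

1. It moves at an angle of at least $\pi/4$ to each assigned line, until it is at least $7Kr$ from each. Each line excludes an interval shorter than $20Kr$, so this takes time at most $K^2r$. Of the two senses of motion, it chooses one that increases its distance from the line assigned first.
2. If two assigned lines cross, it moves a distance $h$ directly away from the crossing point. Its distances from both lines increase.
3. It applies Lemma 4 with the assigned lines active.

Steps 1 and 2 establish (a). Condition (b) holds until the next marking, because the disk in (b) lies in $U$. There are at most three runs of the routine, each of duration at most $2\Lambda$.

To check safety, consider a marked pursuer. From time $2K^2r$ after its marking onwards, the evader is either dashing or at least $3r$ from its line. Before that time there are two possibilities. If the pursuer was farther than $\Lambda$ when marked, it cannot yet have reached the evader. Otherwise it was marked at the start of the epoch, when its line was at distance at least $h>2K^2r+3r$. Unmarked pursuers lie outside $U$ and cannot capture.

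At the end of the epoch, any pursuer within $\Lambda$ of the evader lies in $U$. By (3) and (8), its axis is at distance at least $2h-2r\ge h$. So the starting condition holds again.

The evader's displacement is a sum of at most three forward vectors of length at most $\Lambda$, plus an error of at most $\Lambda/100$. The last vector has length at least $\Lambda/2$. The displacement therefore has length at most $4\Lambda$ and a component of at least $0.4\Lambda$ towards $g$. While $|E-g|\ge40\Lambda$, each epoch decreases $|E-g|^2$ by at least $16\Lambda^2$. By (8), the evader reaches the goal. ∎

## 5 Scaling Laws and Examples

**Theorem 6 (Critical capture radius).** *Let $m=\alpha/(1+\beta)\ge20$.*

1. *If $\beta\ge1$ and $N\le\log_2m$, then*
$$\frac1{(20N)^7}\,\frac{\kappa}{2^N\alpha^2}\le\rho_N\le3200\,\frac{\kappa}{2^N\alpha^2}.$$
2. *If $N\ge G(m)$, then*
$$\frac1{2(20N)^{14}}\,\frac{\kappa(1+\beta)^2}{\alpha^4}\le\rho_N\le1250\,\frac{\kappa(1+\beta)^2}{\alpha^4}.$$
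3. *If $\beta=0$, then $\rho_2\ge40^{-16}\kappa/\alpha^2$ and $\rho_3\le700\,\kappa/\alpha^3$.*

*Proof.* Capture in bounded time implies confinement, so Theorems 1 and 2 give the upper bounds. Theorems 3, 4 and 5 give the respective lower bounds. ∎

Three cases illustrate these laws as $\alpha\to\infty$.

*Case 1: fixed speed.* If $\beta=\alpha$, then $m<1$. Theorem 4 and (1) give $\rho_N=\kappa\alpha^{-2+o(1)}$ for every team of size $N=\alpha^{o(1)}$. Such a team has the same exponent as one car.

*Case 2: a positive minimum speed.* Let $\beta=\alpha^\gamma$ with $\gamma\in[0,1)$ fixed, and let $G(m)\le N=\alpha^{o(1)}$. Then $\rho_N=\kappa\alpha^{-4+2\gamma+o(1)}$. Cars that can slow to the evader's speed already attain the exponent $4$.

*Case 3: cars that can stop.* Let $\beta=0$ and $700\kappa/\alpha^3\le r\le40^{-16}\kappa/\alpha^2$. Place three pursuers farther than $\kappa/\alpha$ from the evader, and take a sufficiently distant goal containing a disk of radius $\kappa/\alpha$. Every pair of pursuers loses, but the three together win. A task allocation restricted to pairs, as in [1], would miss these wins under the dynamics (2).

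## 6 Conclusion

A speed range leaves the critical capture radius of one car unchanged when $\beta>0$, but it lets the cars of a team wait for one another. For $m\ge20$ and $\beta\ge1$, this gives a gain of $2^N$, up to polynomial factors, while $N\le\log_2m$. A team of $m^{o(1)}$ cars attains the scale $\kappa(1+\beta)^2/\alpha^4$, which is optimal for such teams up to a factor $m^{o(1)}$.

Three questions remain open. For $\beta\ge1$, Theorems 1 and 3 place the number of cars needed to attain this scale between $(2-o(1))\log_2m$ and $G(m)$, and its true order is unknown. For $\beta=0$ and fixed $N\ge3$, Theorems 2 and 4 place the exponent of $1/\alpha$ between $3$ and $4$ without determining it. Finally, the pursuit strategies rely on instantaneous changes of speed, and the effect of bounded acceleration has not been analysed here.

## References

[1] R. Yan, X. Duan, R. Zou, X. He, Z. Shi and F. Bullo. Multiplayer Homicidal Chauffeur reach-avoid games: A pursuit enclosure function approach. arXiv:2311.02389, 2023.

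[2] R. Isaacs. *Differential Games*. Wiley, 1965.

[3] A. W. Merz. *The Homicidal Chauffeur: A Differential Game*. PhD thesis, Stanford University, 1971.

[4] S. D. Bopardikar, F. Bullo and J. P. Hespanha. A cooperative Homicidal Chauffeur game. *Automatica*, 45:1771–1777, 2009.

[5] R. Yan, R. Deng, H. Lai, W. Zhang, Z. Shi and Y. Zhong. Multiplayer Homicidal Chauffeur reach-avoid games via guaranteed winning strategies. arXiv:2107.04709, 2021.

[6] D. Patra, B. Jha and A. R. Hota. Finite-time capture by a Dubins pursuer against unknown evader strategies. arXiv:2610.25007, 2026.

[7] T. Zhao and Z. Ji. Helly numbers of reach-avoid games. arXiv:2612.25999, 2026.

[8] V. S. Patsko and V. L. Turova. Homicidal Chauffeur game: History and modern studies. In *Advances in Dynamic Games*, pp. 227–251, 2011.

[9] M. Aigner and M. Fromme. A game of cops and robbers. *Discrete Applied Mathematics*, 8:1–12, 1984.

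[10] F. L. Chernous'ko. A problem of evasion from many pursuers. *Journal of Applied Mathematics and Mechanics*, 40:11–20, 1976.
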